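# Which Rankings Can a Random Graph Embed, and How Many Preferences Do They Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saha, Shivanna and Bhattacharyya rank the nodes of a graph from random pairwise preferences by means of orthonormal representations. On the random graph $G(n,q)$ they obtain consistency from $O(n^{5/3})$ preferences. We determine how far this can be improved. If the rank vector has squared norm at most $B$ for a known orthonormal kernel, the worst-case minimax Kendall error from $m$ preferences has order
$$\min\Big\{1,\ \Big(\frac{B^2}{nm}\Big)^{1/5}+\sqrt{\frac{B\log n}{n}},\ \Big(\frac Bm\Big)^{1/3},\ \frac nm\Big\}.$$
The threshold for consistency is therefore $B^2/n$ until $B$ reaches $n/\log n$, where it jumps to $\min(B,n)$. Both directions rest on a structure theorem. With high probability, *every* positive semidefinite matrix with column norms $O(1)$ and diagonal $O(1/\log n)$ is dominated by a constant multiple of an orthonormal kernel of $G(n,q)$, even if it is chosen after seeing the graph. We also find the order of the largest possible $k$-th eigenvalue of such a kernel for every $k$, and of the Lovász number of every induced subgraph on at least $\log^2n$ nodes. Finally, the optimal hard-margin SVM value of a typical ranking under Kronecker embeddings is $\Theta(n\log^2n)$, although $\vartheta(G)^2=\Theta(n)$.

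## 1 Introduction

A similarity graph on $n$ items should make the items easier to rank. Saha, Shivanna and Bhattacharyya [SSB19] model this by asking that the scores be smooth for an orthonormal representation of the graph. Their algorithm, Pref-Rank, trains an SVM on Kronecker products of the representing vectors. They state a sample complexity of $O((n^2\vartheta(G))^{2/3})$, where $\vartheta$ is the Lovász number, and give no matching lower bound.

**Table 1.** Random preferences needed for Kendall consistency on $G(n,q)$.

| Reference | Assumption | Sample complexity |
|---|---|---|
| [WJJ13] | none, graph unused | $m\gg n$ suffices |
| [SSB19] | best Kronecker embedding | $O(n^{5/3})$ |
| This paper | known kernel, $C\sqrt n\le B=o(n/\log n)$ | $m\gg B^2/n$, necessary and sufficient |
| This paper | known kernel, $B=\Omega(n/\log n)$ | $m\gg\min(B,n)$, necessary and sufficient |

**Related Work.** Without a graph, linearly many comparisons already give a small constant Kendall error [WJJ13]. The question is how far below $n$ a graph can take us, and this depends on the whole spectrum of its kernels.

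Three features of that spectrum are known for $G(n,q)$. The largest attainable eigenvalue has order $\sqrt n$ [Juh82], and Potechin and Xu [PX26] found the constant for $q=1/2$. The rank is $\Omega(n/\log n)$ [ABGMM20]. Closest to our work, Chen and Zhang [CZ26, Lemma 2.6] prove an estimate that gives $\|K\|_F^2=O(n\log n)$ for every orthonormal kernel $K$. This yields $\lambda_k(K)=O(\sqrt{n\log n/k})$, which is too large by a factor $\sqrt{\log n}$ for all $k\le n/\log^2n$. The jump in Table 1 is invisible at that precision. Their estimate also does not produce the kernels that a matching lower bound needs.

We borrow two ideas. One is to describe a matrix by coordinate cuts charged to a log-determinant potential, as [CZ26] do using the regularizer of Christiano [Chr14]. The other is to share one potential among all magnitudes, as in Burstein, Iosevich and Krause [BIK26]. Our new step is to describe one matrix *inside the level sets of another*, under arbitrary node weights. A cut then costs a constant on average instead of $\log n$.

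**Problem Setting.** The learner sees a graph, one of its orthonormal kernels, and $m$ random noiseless preferences. It is promised that the rank vector is smooth for that kernel. We ask for the least error it can guarantee.

**Our Contributions.**

- *Structure of the embeddings.* We give a condition, sharp up to constants, under which a matrix is dominated by a kernel of $G(n,q)$. It holds for all matrices simultaneously (Theorem 3).
- *The whole spectrum.* Eigenvalues above $C\log n$ have squared sum $O(n)$ (Theorem 2). This implies the upper bounds $O(\sqrt n)$ and $O(n\log n)$ and the rank bound quoted above. It is tight for every eigenvalue (Corollary 4).
- *The Kronecker margin.* We determine its order on random graphs (Theorem 6).
- *Sample complexity.* We prove matching upper and lower bounds in $n$, $B$ and $m$. The lower bounds hold for every learner (Theorem 7).

## 2 Preliminaries and Problem Statement

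**Notations.** Fix $q\in(0,1)$, let $n$ be large, and put $L=\ln n$ and $N=\binom n2$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $q$. "With high probability" (w.h.p.) refers to the draw of $G=([n],E)\sim G(n,q)$. For a matrix $M$, write $M_i$ for its $i$-th column, $M[S]$ for a principal submatrix, and $M_e=M_{ij}$ for a pair $e=\{i,j\}$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. The entrywise product is $\circ$, and $\|\cdot\|$ is the Euclidean or operator norm.

**Orthonormal Representations.** A matrix $U=[u_1,\dots,u_n]$ belongs to $\mathrm{Lab}(G)$ if its columns are unit vectors and distinct non-adjacent nodes get orthogonal vectors. The kernels $K=U^\top U$ form the convex set
$$\mathcal K(G)=\{K\succeq0:\ K_{ii}=1,\ K_e=0\text{ for all pairs }e\notin E\}.$$
The Lovász number $\vartheta(G)$ is the minimum of $\max_i(c^\top u_i)^{-2}$ over $U\in\mathrm{Lab}(G)$ and unit vectors $c$. It is at most the clique cover number $\chi(\bar G)$ [Lov79]. W.h.p. $\chi(\bar G)\le C_\chi n/L$, and the independence number of $G$ has order $L$ [GM75].

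Let $\|f\|_K^2=\min\{\|w\|^2:U^\top w=f\}$. This equals $f^\top K^\dagger f$ on the range of $K$ and is infinite elsewhere. We use the standard factorization fact
$$VV^\top\preceq\gamma\,U^\top U\quad\Longrightarrow\quad V=U^\top\Theta\ \text{ for some }\Theta\text{ with }\|\Theta\|^2\le\gamma.\tag{1}$$

### 2.1 Problem Statement

A ranking is a permutation $\sigma$ of $[n]$. The locality assumption of [SSB19] bounds $\|f\|_K^2$ for a score vector $f$ inducing $\sigma$. Scores can be rescaled, so a normalization is needed. We use $f_\sigma=\sigma/n$ and set
$$\Sigma(K,B)=\{\sigma:\|f_\sigma\|_K^2\le B\}.$$
The learner observes the order of $m$ pairs, drawn uniformly without replacement. The Kendall loss $d(\sigma,\tau)$ is the fraction of the $N$ pairs on which $\sigma$ and $\tau$ disagree. By [DG77],
$$N\,d(\sigma,\tau)\le\sum_i|\sigma(i)-\tau(i)|\le2N\,d(\sigma,\tau),\tag{2}$$
so our results also hold for Spearman's footrule divided by $n^2$.

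### 2.2 Learner's Objective

We study
$$R(G,B,m)=\sup_{K\in\mathcal K(G)}\ \inf_{\hat\sigma}\ \max_{\sigma\in\Sigma(K,B)}\mathbb E\,d(\sigma,\hat\sigma).$$
The learner $\hat\sigma$ may be randomized and may depend on $K$ and $B$. An empty class has risk zero. Consistency means $R\to0$.

## 3 Embeddings of a Random Graph

**Definition 1.** An $n\times n$ matrix $T$ is *flat* if $T\succeq0$ and, for all $i$, $\|T_i\|\le1$ and $T_{ii}\le1/L$.

**Theorem 2 (Spectrum of Orthonormal Kernels).** *There is a constant $C_1$ such that w.h.p., for all $K\in\mathcal K(G)$ and all $S\subseteq[n]$,*
$$\sum_{l:\ \lambda_l(K[S])>C_1L}\lambda_l(K[S])^2\le C_1|S|.$$

**Theorem 3 (Universal Domination).** *There is a constant $\Gamma\ge1$ such that w.h.p. every flat $T$ satisfies both of the following.*

*(a) $\lambda_1(T\circ K)\le\Gamma$ for every $K\in\mathcal K(G)$.*

*(b) $T\preceq\Gamma K$ for some $K\in\mathcal K(G)$.*

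**Remark 1.** For a single $T$ fixed before $G$ is drawn, Theorem 3 follows from the norm bound of Bandeira and van Handel [BvH16]. The content here is that $T$ may depend on $G$, as a ranking related to the graph will.

Neither flatness condition can be relaxed by an unbounded factor. If $S$ is a maximum independent set, then $\beta\mathbf 1_S\mathbf 1_S^\top\preceq\Gamma K$ forces the diagonal entry $\beta$ to be $O(1/L)$. Likewise $\beta\mathbf 1\mathbf 1^\top\preceq\Gamma K$ forces the column norm $\beta\sqrt n$ to be $O(1)$, because $\lambda_1(K)=O(\sqrt n)$.

**Corollary 4 (Eigenvalues and Induced Subgraphs).** *W.h.p., for all $k\in[n]$ and all $S\subseteq[n]$ with $|S|\ge L^2$,*
$$\max_{K\in\mathcal K(G)}\lambda_k(K)\asymp\sqrt{n/k}+\min\{L,n/k\},\qquad\vartheta(G[S])\asymp\sqrt{|S|}.$$

The size $L^2$ is optimal up to a constant, since $S$ may contain an independent set of order $L$. A union bound over the usual spectral estimate gives only $\vartheta(G[S])\lesssim\sqrt{|S|L}$.

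These results follow from one inequality. For weights $w\in\mathbb R_+^n$ and a pair $e=\{i,j\}$, put
$$\bar w_e=\max(w_i,w_j),\qquad\pi_e=\sqrt{w_iw_j}\,|T_eK_e|.$$
Call $e$ *$\eta$-heavy* if $\pi_e>\eta\,\bar w_e\max\{T_e^2,K_e^2/L\}$.

**Lemma 5 (Heavy Pairs).** *For each $\eta\in(0,1)$ there is $C_\eta$ such that the following holds with probability at least $1-1/n$. For all $K\in\mathcal K(G)$, all $w\in\mathbb R_+^n$, and all $T\succeq0$ with diagonal entries at most $1/L$,*
$$\sum_{e\ \eta\text{-heavy}}\pi_e\le C_\eta\sum_iw_i+\eta\sum_e\bar w_eT_e^2.$$

### 3.1 Margin of the Kronecker Embedding

The class Kron-Lab of [SSB19] represents the pair $i<j$ by $u_i\otimes u_j$. The best hard-margin SVM value it offers for $\sigma$ is
$$\mu(G,\sigma)=\inf\big\{\|W\|_F^2:\ U\in\mathrm{Lab}(G),\ \ \mathrm{sign}(\sigma(j)-\sigma(i))\,u_i^\top Wu_j\ge1\ \text{ for all }i<j\big\}.$$

**Theorem 6 (Kronecker Margin).** *W.h.p., $\mu(G,\sigma)\lesssim nL^2$ for every ranking $\sigma$, and $\mu(G,\sigma)\gtrsim nL^2$ for all but a $o(1)$ fraction of rankings.*

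**Remark 2.** The consistency argument of [SSB19] uses $\vartheta(G\boxtimes G)=\vartheta(G)^2\asymp n$ as the optimal SVM value. That bound is valid over all representations of the strong product, where each vector can be flipped to absorb its label. Such flips destroy the Kronecker form. Theorem 6 shows that keeping the form costs a factor of order $\log^2n$.

## 4 Minimax Error of Graph Ranking

**Theorem 7 (Minimax Error).** *There is a constant $C_0$ such that the following hold for all $1\le m\le N/2$.*

*(a) W.h.p. over $G\sim G(n,q)$, for all $B\ge C_0\sqrt n$,*
$$R(G,B,m)\asymp\min\Big\{1,\ \Big(\frac{B^2}{nm}\Big)^{1/5}+\sqrt{\frac{BL}{n}},\ \Big(\frac Bm\Big)^{1/3},\ \frac nm\Big\}.$$

*(b) For every graph $G$ on $n$ nodes and all $B\ge C_0\chi(\bar G)$,*
$$R(G,B,m)\asymp\min\{1,\ (B/m)^{1/3},\ n/m\}.$$

Part (a) covers every meaningful $B$ up to a constant, because $\|f_\sigma\|_K^2\ge\|f_\sigma\|^2/\lambda_1(K)\gtrsim\sqrt n$. For $B=o(n/L)$ the learning curve has four phases. It falls like $m^{-1/5}$, stalls while $m$ grows by a factor $\log n$, falls like $m^{-1/3}$, and ends like $m^{-1}$.

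### 4.1 Sample Complexity for Consistency

Reading off when the rate in Theorem 7(a) vanishes gives the following.

**Corollary 8 (Consistency Threshold).** *Let $G\sim G(n,q)$ and $B\ge C_0\sqrt n$.*

- *If $B=o(n/\log n)$, then $R\to0$ if and only if $m/(B^2/n)\to\infty$.*
- *If $B=\Omega(n/\log n)$, then $R\to0$ if and only if $m/\min(B,n)\to\infty$.*

**Remark 3.** The Lovász number does not determine the sample complexity. Both $G(n,q)$ and a union of $\sqrt n$ disjoint cliques have $\vartheta\asymp\sqrt n$, and [SSB19] give both the bound $n^{5/3}$. At $B=C_0\sqrt n$, the first needs only $m\to\infty$, while the second needs $m\gg\sqrt n$.

**Remark 4.** The learner must know something about the kernel. By Lemma 11 below, once $B\ge\vartheta(G)$ every ranking lies in $\Sigma(K,B)$ for some $K$. A learner told only $G$ therefore faces all rankings. Its minimax error is $\asymp\min\{1,n/m\}$ on every graph, by the proof of Theorem 7(b).

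## 5 Conclusion and Future Works

On random graphs, the bound $n^{5/3}$ can be lowered to the thresholds of Corollary 8 and no further. Our upper bounds are information-theoretic, and we do not show that Pref-Rank or another efficient algorithm attains the full curve. Sharp constants, and densities $q$ that vary with $n$, also remain open.

## A Appendix for Section 3

### A.1 Describing Level Sets

This subsection adapts the cuts of [CZ26] and the three-label records of [BIK26].

For a node set $V$, let $\mathcal X_V$ be the set of positive semidefinite $V\times V$ matrices with diagonal entries at most $1$. Put $\Phi(Y)=\ln\det(I+Y)$. A *tracker* on $V$ holds a compact convex subset of $\mathcal X_V$, initially all of it. Its *centre* is the unique maximizer of the strictly concave function $\Phi$ on that subset.

A *round* $(D,\epsilon)$ consists of a set $D$ of pairs in $V$ and a number $\epsilon>0$. In it the tracker receives a *hint*, which is a subset of $D$ with labels in $\{+,-,0\}$. For each hinted pair $e$ it permanently adds the constraint $Y_e\ge3\epsilon$, $Y_e\le-3\epsilon$ or $|Y_e|\le\epsilon$, according to the label. It then outputs $\{e\in D:|Y_e|\ge2\epsilon\}$, where $Y$ is the new centre.

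**Lemma 9.** *For every target $X\in\mathcal X_V$ and every sequence of rounds $(D_s,\epsilon_s)$, there are hints of sizes $t_s$ with $\sum_s\epsilon_s^2t_s\le6|V|$ whose outputs $O_s$ satisfy*
$$\{e\in D_s:|X_e|\ge3\epsilon_s\}\subseteq O_s\subseteq\{e\in D_s:|X_e|>\epsilon_s\}.$$

*Proof.* Build each hint one pair at a time. Let $Y$ be the current centre. Call $e\in D$ *wrong* if $|X_e|\ge3\epsilon$ and $|Y_e|<2\epsilon$, or if $|X_e|\le\epsilon$ and $|Y_e|\ge2\epsilon$. While a wrong pair exists, add it with the label whose constraint $X$ satisfies. That pair cannot be wrong again in this round. So the process stops, the inclusions hold, and $X$ stays feasible.

Each addition of a pair $e=\{i,j\}$ moves the centre from $Y$ to some $Y+\Delta$ with $|\Delta_e|\ge\epsilon$. For $\tau\in[0,1]$ put $A_\tau=I+Y+\tau\Delta$ and $g(\tau)=\ln\det A_\tau$. Optimality of $Y$ gives $g'(0)\le0$. With $H=A_\tau^{-1/2}\Delta A_\tau^{-1/2}$ we have $g''(\tau)=-\|H\|_F^2$, and
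$$|\Delta_e|\le\|H\|_F\sqrt{(A_\tau)_{ii}(A_\tau)_{jj}}\le2\|H\|_F.$$
Hence $g''\le-\epsilon^2/4$, and $\Phi$ drops by at least $\epsilon^2/8$. By Hadamard's inequality, $0\le\Phi\le|V|\ln2$ on $\mathcal X_V$. Since $8\ln2<6$, the claim follows. ∎

### A.2 Proof of Lemma 5

We build a procedure that never sees $G$. With the right advice it outputs sets of edges that cover the heavy pairs. Such sets must be small if the advice is easy to guess.

**Normalization.** Discard the nodes of weight zero, which lie in no heavy pair. Scale so that $\max_iw_i=1$, and round each weight up to a power of $4$. Rounding does not decrease any $\pi_e$, and it multiplies each weight by less than $4$. So the lemma for rounded weights with $\eta/4$ implies the general case. Assume from now on that $w_i=4^{-a_i}$ with integers $a_i\ge0$.

For $e=\{i,j\}$ put $a(e)=\max(a_i,a_j)$. Define
$$V_a=\{i:a_i\le a\},\qquad P_a=\{e:a(e)=a\},\qquad\omega=\sum_iw_i\ge1,\qquad\delta_s=2^{-s}/\sqrt L.$$
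Then $\sum_{a\ge0}4^{-a}|V_a|=\frac43\omega$. Also define
$$x_e=2^{-a(e)}\sqrt L\,|T_e|,\qquad y_e=2^{-a(e)}|K_e|,\qquad z_e=\sqrt{\bar w_e}\,|T_e|,\qquad Z=\sum_ez_e^2.$$
Since $|T_e|\le1/L$, we have $x_e\le\delta_{a(e)}$ and $\pi_e\le\delta_0^2$. Moreover $\pi_e=y_ez_e=x_e\sqrt{\bar w_e/L}\,|K_e|$. Therefore every heavy pair satisfies
$$x_e^2>\eta\pi_e\qquad\text{and}\qquad y_e^2>\eta\pi_e.\tag{3}$$

**The procedure.** It keeps trackers on $V_a$ named $(a)$ and $(a,r)$, for integers $a,r\ge0$. Stage $s=0,1,2,\dots$ has three steps.

1. Receive the set $V_s$. The sets $V_0,\dots,V_s$ determine $P_a$ for $a\le s$, and $\bar w_e$ for the pairs in these sets.
2. For each $a\le s$, tracker $(a)$ plays the round $(P_a,2^{a-s})$. When a pair $e$ is output for the first time, record $\hat z_e=\delta_s2^a\sqrt{\bar w_e/L}$.
3. For each $a\le s$ and each $r\ge0$ with $2^{a+r}\delta_s\le1$, tracker $(a,r)$ plays the round $(D_{s,a,r},2^{a+r}\delta_s)$. Here $D_{s,a,r}$ consists of the pairs in $P_a$ with a recorded value $\hat z_e\ge2^{-r}\delta_s$. Let $F_s$ be the union of the outputs of this step.

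The *advice* consists of the sets $V_s$ and the hints. If the sets are not nested, or a tracker becomes empty, the procedure outputs $F_s=\emptyset$ from then on.

**Honest advice.** Supply the true sets $V_s$. Use the hints of Lemma 9, with target $L\,T[V_a]$ for tracker $(a)$ and target $K[V_a]$ for tracker $(a,r)$. Denote their sizes by $t_{s,a}$ and $t_{s,a,r}$. Every pair in $F_s$ then has $K_e\ne0$, so $F_s\subseteq E$.

Step 2 outputs every pair with $x_e\ge3\delta_s$, and only pairs with $x_e>\delta_s$. If $e$ is first output at stage $s$, then $s>a(e)$, and $e$ was not output at stage $s-1$. So $\delta_s<x_e<6\delta_s$, which gives
$$\hat z_e<z_e<6\hat z_e.\tag{4}$$

Let $A=36/\eta$. We claim that every heavy pair with $\pi_e\ge A\delta_s^2$ lies in $F_s$. By (3), $x_e>6\delta_s$, so $a(e)\le s$ and $\hat z_e$ has been recorded. Also $y_e>6\delta_s$, so some $r\ge0$ satisfies
$$3\cdot2^r\delta_s\le y_e<6\cdot2^r\delta_s.$$
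Then $z_e=\pi_e/y_e>6\cdot2^{-r}\delta_s$, and (4) puts $e$ in $D_{s,a(e),r}$. Finally $1\ge|K_e|\ge3\cdot2^{a(e)+r}\delta_s$. So tracker $(a(e),r)$ plays at stage $s$ and outputs $e$, as claimed.

Assign each heavy pair to the first $s$ with $\pi_e\ge A\delta_s^2$. This $s$ is at least $1$, so $\pi_e<4A\delta_s^2$. Hence
$$\sum_{e\text{ heavy}}\pi_e\le4A\sum_s\delta_s^2|F_s|.\tag{5}$$

**Random advice.** Let $M\ge2$ be a constant, chosen below. Generate $V_s$ by including each node independently with probability $n^{-2}$. Generate each hint by including each pair of its domain independently with probability $p$, with a uniform label. Take $p=n^{-2}$ in step 2 and $p=1/(M8^r)$ in step 3.

A given hint of size $t$ in a domain $D$ appears with probability at least $\exp(-t\ln(3/p)-2p|D|)$. So the random advice agrees with the honest advice through stage $s$ with probability at least $\exp(-c_0-\dots-c_s)$, where
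$$c_s=2+3L\Big(|V_s|+\sum_at_{s,a}\Big)+\sum_{a,r}\Big(t_{s,a,r}\ln(3M8^r)+\frac{2|D_{s,a,r}|}{M8^r}\Big).$$

Let $\nu_s$ be the law of $F_s$ under random advice. It depends only on $n$, $M$ and $s$. The quantity
$$\sum_{s\ge0}2^{-s-1}\sum_F\nu_s(F)\,q^{-|F|}\,\mathbf 1\{F\subseteq E\}$$
has mean $1$ over the draw of $G$. So it is at most $n$ with probability at least $1-1/n$. This event does not involve $K$, $T$ or $w$. On it, the honest outputs satisfy
$$|F_s|\ln(1/q)\le L+s+1+c_0+\dots+c_s.$$
Multiplying by $\delta_s^2$ and summing gives
$$\ln(1/q)\sum_s\delta_s^2|F_s|\le O(1)+\tfrac43\sum_s\delta_s^2c_s.\tag{6}$$

**Summing the costs.** First, $\sum_s\delta_s^2L|V_s|=\frac43\omega$. Next, Lemma 9 gives
$$\sum_{s,a}\delta_s^2L\,t_{s,a}=\sum_a4^{-a}\sum_s4^{a-s}t_{s,a}\le6\sum_a4^{-a}|V_a|=8\omega.$$
In the same way, for each $r$,
$$\sum_{s,a}\delta_s^2\,t_{s,a,r}\le6\sum_a4^{-a-r}|V_a|=8\cdot4^{-r}\omega.$$
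By (4), a pair lies in $D_{s,a,r}$ only if $a=a(e)$ and $\delta_s\le2^rz_e$. So for each $r$,
$$\sum_{s,a}\delta_s^2|D_{s,a,r}|\le\tfrac43\,4^rZ.$$
The series $\sum_r4^{-r}\ln(3M8^r)$ and $\sum_r4^r/8^r$ converge, and we obtain
$$\sum_s\delta_s^2c_s\le O(\omega\ln M)+6Z/M.$$
By (5) and (6),
$$\sum_{e\text{ heavy}}\pi_e\le\frac{4A}{\ln(1/q)}\Big(O(\omega\ln M)+\frac{8Z}M\Big).$$
Taking $M=\max\{2,\,32A/(\eta\ln(1/q))\}$ finishes the proof. ∎

### A.3 Proof of Theorem 2

Work on the event of Lemma 5 with $\eta=1/40$, and put $C_1=4(1+2C_\eta)$. Replace $K$ by $K[S]\oplus I$, which also lies in $\mathcal K(G)$. Let $P$ be the part of the spectral decomposition of $K[S]$ with eigenvalues above $C_1L$, and let $p=\|P\|_F^2$. Then $\langle P,K[S]\rangle=p$ and $\operatorname{tr}P\le p/(C_1L)$. For $i\in S$ we have $P_{ii}\le1$. Since $K[S]^2\preceq P^2+C_1L\,K[S]$, we also have
$$\|K[S]_i\|^2\le\|P_i\|^2+C_1L.\tag{7}$$

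On $S$, set $w_i=1+LP_{ii}\in[1,2L]$ and $T_{ij}=P_{ij}/\sqrt{w_iw_j}$. Extend both by zero. Then $T\succeq0$ and $T_{ii}\le1/L$. Writing $\omega=\sum_iw_i$, we have
$$\omega\le|S|+p/C_1,\qquad\sum_e\bar w_eT_e^2\le p.$$
By (7),
$$\frac1L\sum_e\bar w_eK_e^2\le\frac1L\sum_iw_i\|K_i\|^2\le2p+C_1\omega\le3p+C_1|S|.$$
Bound the heavy pairs by Lemma 5, and the other pairs by the definition of heaviness:
$$p\le\omega+2\sum_e\pi_e\le(1+2C_\eta)\omega+4\eta p+2\eta(3p+C_1|S|)\le\frac p2+\frac3{10}C_1|S|.$$
Hence $p\le C_1|S|$. ∎

### A.4 Proof of Theorem 3

**(a)** Work on the same event. Let $v$ be a unit vector and $w_i=v_i^2$. Then $v^\top(T\circ K)v\le1+2\sum_e\pi_e$. Flatness gives $\sum_e\bar w_eT_e^2\le\sum_iw_i\|T_i\|^2\le1$. So the heavy pairs contribute $O(1)$.

Every pair satisfies $\pi_e\le\bar w_eT_e^2+\min(w_i,w_j)K_e^2$. A pair that is not heavy also satisfies $\pi_e\le\bar w_eT_e^2+\bar w_eK_e^2/L$. The pairs that are not heavy therefore contribute at most
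$$1+\sum_{i,j}\min(w_i/L,\,w_j)K_{ij}^2=1+\int_0^\infty\sum_{i\in A_\tau}\sum_{j\in S_\tau}K_{ij}^2\,d\tau,$$
where $A_\tau=\{i:w_i>L\tau\}\subseteq S_\tau=\{j:w_j>\tau\}$. By (7) and Theorem 2, the integrand is at most $C_1|S_\tau|+C_1L|A_\tau|$. This integrates to $2C_1$, which proves (a).

**(b)** The complement $\bar G$ has law $G(n,1-q)$. So w.h.p. (a) holds for both $G$ and $\bar G$ with some constant $\Gamma_0$. Put $\Gamma=\Gamma_0+1$.

Let $\mathcal A$ be the affine space of symmetric matrices with unit diagonal that vanish on the non-edges of $G$. It suffices to find $K\in\mathcal A$ with $\Gamma K-T\succ0$, since such a $K$ is positive semidefinite.

Suppose there is none. Separating $\Gamma\mathcal A-T$ from the positive definite cone gives a nonzero $Q\succeq0$ with $\langle Q,\Gamma K-T\rangle\le0$ for all $K\in\mathcal A$. The entries of $K$ on edges are free, so $Q$ vanishes on $E$. Hence $\Gamma\operatorname{tr}Q\le\langle Q,T\rangle$.

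Write $Q_{ij}=v_iv_j\bar K_{ij}$ with $v_i=\sqrt{Q_{ii}}$ and $\bar K\in\mathcal K(\bar G)$, using a row of the identity where $v_i=0$. Then
$$\langle Q,T\rangle=v^\top(T\circ\bar K)v\le\Gamma_0\operatorname{tr}Q,$$
a contradiction. ∎

### A.5 Proof of Corollary 4

The trace gives $\lambda_k\le n/k$, and Theorem 2 gives $\lambda_k\le\max\{C_1L,\sqrt{C_1n/k}\}$. Together they prove the upper bound.

For the lower bound let $s=\lfloor n/k\rfloor$. If $s\ge L^2$, take $k$ disjoint sets $I$ of size $s$. The matrix $s^{-1/2}\sum_I\mathbf 1_I\mathbf 1_I^\top$ is flat and has $k$ eigenvalues equal to $\sqrt s\ge L$. Theorem 3(b) gives the required kernel.

If $s<L^2$, the claimed value has order $\min\{L,n/k\}$. Put
$$t=\max\big\{1,\lfloor\min(L/2C_\chi,\ n/2k)\rfloor\big\}.$$
For $t=1$ use $K=I$. Otherwise cut the cliques of a minimum clique cover into pieces of size $t$. At most $t\chi(\bar G)\le n/2$ nodes are left over, so there are at least $k$ pieces. The kernel with an all-ones block on each piece, and the identity elsewhere, has $\lambda_k\ge t$.

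Now let $|S|\ge L^2$, so that $T=\mathbf 1_S\mathbf 1_S^\top/\sqrt{|S|}$ is flat. By Theorem 3(b) and (1), there are $U\in\mathrm{Lab}(G)$ and $w$ with $U^\top w=\mathbf 1_S$ and $\|w\|^2\le\Gamma\sqrt{|S|}$. Taking $c=w/\|w\|$ gives $\vartheta(G[S])\le\Gamma\sqrt{|S|}$.

Conversely, the kernel of an optimal representation of $G[S]$ has top eigenvalue at least $\sum_{i\in S}(c^\top u_i)^2\ge|S|/\vartheta(G[S])$. Extend this kernel by the identity. Theorem 3(a) then bounds that eigenvalue by $\Gamma\sqrt{|S|}$. ∎

### A.6 Proof of Theorem 6

Dyadic decomposition and testing against the Hilbert matrix are classical for the triangular sign pattern [KP70]. Theorems 2 and 3 let us carry them out inside $\mathrm{Lab}(G)$.

**Upper bound.** List the nodes in the order $\sigma$. For a power of two $s$, let $\mathcal I_s$ be the partition of the list into consecutive intervals of length $s$, the last possibly shorter. Let $s$ range over the powers of two in $[L,n)$. There are at most $2L$ of them, and the least, $s_0$, is at most $2L$.

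Let $V$ have the columns $(25sL)^{-1/4}\mathbf 1_I$, for all these $s$ and all $I\in\mathcal I_s$. Put $T=VV^\top$. If $I_s(i)$ is the interval containing $i$, then
$$T_i=\frac1{5\sqrt L}\sum_ss^{-1/2}\mathbf 1_{I_s(i)}.$$
A geometric sum gives $T_{ii}\le1/L$. The summands at scales $2^\ell$ and $2^{\ell'}$ have inner product at most $2^{-|\ell-\ell'|/2}$. Hence $\|T_i\|^2\le6\cdot2L/(25L)\le1$, and $T$ is flat.

Take $K$ from Theorem 3(b), and let $U\in\mathrm{Lab}(G)$ have kernel $(K+I)/2$. By (1), $[V,I]=U^\top\Theta$ with $\|\Theta\|^2\le2\Gamma$.

The matrix $Y_{ij}=\mathrm{sign}(\sigma(j)-\sigma(i))$ decomposes as
$$Y=Y^0+\sum_s\sum_{(I,I')}\big(\mathbf 1_I\mathbf 1_{I'}^\top-\mathbf 1_{I'}\mathbf 1_I^\top\big).$$
Here $(I,I')$ runs over the at most $n/s$ pairs of consecutive intervals of $\mathcal I_s$ that merge in $\mathcal I_{2s}$. The matrix $Y^0$ is the part of $Y$ inside the intervals of $\mathcal I_{s_0}$, so $\|Y^0\|_F^2\le2nL$. The double sum equals $VW_0V^\top$ with
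$$\|W_0\|_F^2\le\sum_s2\cdot\frac ns\cdot25sL\le100nL^2.$$
Thus $W=\Theta(W_0\oplus Y^0)\Theta^\top$ satisfies $U^\top WU=Y$ and $\|W\|_F^2\lesssim nL^2$.

**Lower bound.** Let $k=\lfloor\sqrt n\rfloor$ and $s=\lfloor k/4\rfloor$. Split the first $k^2$ positions of $\sigma$ into $k$ consecutive groups of size $k$. Suppose each group $a$ contains an $s$-set $A_a$ of nodes $i\le n/2$ and an $s$-set $A'_a$ of nodes $j>n/2$. By Hoeffding's inequality and a union bound, this holds for all but a $o(1)$ fraction of rankings.

Let $(U,W)$ be feasible. Let $X$ have the columns $s^{-1/2}\sum_{i\in A_a}u_i$, and define $X'$ likewise from the sets $A'_a$. Feasibility gives $\mathrm{sign}(b-a)(X^\top WX')_{ab}\ge s$ for $a\ne b$.

Let $H_{ab}=1/(b-a)$ for $a\ne b$, and $H_{aa}=0$. Hilbert's inequality says $\|H\|\le\pi$. We have
$$nL\lesssim s\sum_{a\ne b}\frac1{|a-b|}\le\langle H,X^\top WX'\rangle\le\|W\|_F\,\|XHX'^\top\|_F,$$
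and
$$\|XHX'^\top\|_F^2=\langle H^\top X^\top XH,\,X'^\top X'\rangle\le\pi^2\|X^\top X\|_F\|X'^\top X'\|_F.$$
Both $X^\top X$ and $X'^\top X'$ are compressions of $U^\top U$ to $k$-dimensional subspaces. By interlacing and Theorem 2, each has squared Frobenius norm at most $C_1n+kC_1^2L^2=O(n)$. Hence $\|W\|_F\gtrsim\sqrt n\,L$. ∎

## B Appendix for Section 4

### B.1 Proof of Theorem 7: Upper Bounds

We minimize empirical error over a cover, as in [BI91].

**Lemma 10.** *For $\lambda>0$ let $h=\lambda^{-1}\sum_{l:\lambda_l(K)>\lambda}\lambda_l(K)$. Some learner has risk at most $32\sqrt{\lambda B/n}+4h/m$ on $\Sigma(K,B)$.*

*Proof.* Put $r=\sqrt{\lambda B}$. If $\|f\|_K^2\le B$, the component of $f$ along the eigenvalues at most $\lambda$ has norm at most $r$. The other component lies in an ellipsoid with semi-axes $\sqrt{B\lambda_l}>r$. By comparing volumes, a maximal $r$-separated subset of this ellipsoid has size at most
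$$\prod_{\lambda_l>\lambda}3\sqrt{\lambda_l/\lambda}\le e^{2h}.$$
So $\Sigma(K,B)$ splits into at most $e^{2h}$ parts, in each of which the vectors $f_\sigma$ differ by at most $4r$. By (2) and Cauchy–Schwarz, each part has Kendall diameter at most $4rn^{3/2}/N\le16r/\sqrt n$. Choose one ranking from each part to form a set $\mathcal N$.

Let $e(\tau)$ count the observed pairs on which $\tau$ errs. Output a minimizer $\hat\sigma$ of $e$ over $\mathcal N$. Sampling without replacement is dominated in convex order by sampling with replacement [Hoe63, Theorem 4]. Therefore $\mathbb E\exp(-e(\tau))\le\exp(-m\,d(\sigma,\tau)/2)$. Jensen's inequality now gives
$$\mathbb E\max_{\tau\in\mathcal N}\big(m\,d(\sigma,\tau)/2-e(\tau)\big)\le\ln|\mathcal N|\le2h.$$
Comparison with the representative of the part containing $\sigma$ gives $\mathbb E\,e(\hat\sigma)\le16mr/\sqrt n$. Adding the last two bounds proves the lemma. ∎

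Set $\lambda=\epsilon^2n/B$, so that the risk is $O(\epsilon+h/m)$.

- On every graph, $h\le n/\lambda=B/\epsilon^2$. Choosing $\epsilon=(B/m)^{1/3}$ gives risk $O(\epsilon)$.
- On $G(n,q)$, choose $\epsilon=(B^2/nm)^{1/5}+\sqrt{C_1BL/n}$. Then $\lambda\ge C_1L$. Theorem 2 gives $h\le C_1n/\lambda^2=C_1B^2/(n\epsilon^4)\le C_1\epsilon m$, so the risk is again $O(\epsilon)$.

The term $n/m$ is standard. As classifiers of pairs, rankings have VC dimension at most $n-1$, because a shattered set of pairs contains no cycle. For a class of VC dimension $D$, the one-inclusion rule [HLW94] makes at most $D$ leave-one-out mistakes on any $m+1$ points labelled by a member of the class. Its expected fraction of wrong pairs is therefore at most $n/m$. Returning the ranking nearest to its predictions at most doubles this. ∎

### B.2 Proof of Theorem 7: Lower Bounds

**Lemma 11.** *For every graph $G$ and every $f\in[-1,1]^n$, some $K\in\mathcal K(G)$ has $\|f\|_K^2\le\vartheta(G)$.*

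*Proof.* Let $(U,c)$ attain $\vartheta=\vartheta(G)$, and put $\alpha_i=f_i/(\sqrt\vartheta\,c^\top u_i)\in[-1,1]$. The vectors $\alpha_iu_i\oplus\sqrt{1-\alpha_i^2}\,e_i$ form an orthonormal representation. Their inner products with $\sqrt\vartheta\,c\oplus0$ are the $f_i$. ∎

**Parameters.** Let $\epsilon_0=\min\{1,(B/m)^{1/3},n/m\}$. For part (b), put $\epsilon=\epsilon_0$. For part (a), put
$$\epsilon=\min\Big\{\epsilon_0,\ \max\big\{(B^2/nm)^{1/5},\sqrt{BL/n}\big\}\Big\},$$
which is at least half the claimed rate. In both cases $m^{-1/2}\le\epsilon\le\min\{1,n/m\}$. We show $R\gtrsim\epsilon$.

Let $c>0$ be a small constant. Put $s=\lceil cn/(\epsilon m)\rceil$, and let $t$ be the least multiple of $s$ that is at least $c\epsilon n$. Then
$$\frac ns\le\frac{\epsilon m}c,\qquad s\le\frac{2n}{\epsilon m},\qquad c\epsilon n\le t\le2c\epsilon n+1\le3\epsilon n.\tag{8}$$

**The rankings.** Let $\sigma_0$ list the cliques of a minimum clique cover one after another. Cut the list into as many consecutive windows of length $2t$ as fit. These cover at least $n/2$ nodes. Cut each window into blocks of length $s$. Match each block in the first half of a window with the block $t$ positions later.

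Let $\xi$ be a bit vector indexed by the matched pairs of blocks. Obtain $\sigma_\xi$ from $\sigma_0$ by swapping the pairs whose bit is $1$. Then
$$f_{\sigma_\xi}=f_{\sigma_0}+\frac tn\,g_\xi,$$
where $g_\xi\in\{0,\pm1\}^n$ is constant on blocks and vanishes outside the windows.

**One kernel for all of them.** Cutting the cliques at block boundaries leaves at most $\chi(\bar G)+n/s$ cliques. The kernel $K^1$ with an all-ones block on each of them satisfies, for every $\xi$,
$$\|g_\xi\|_{K^1}^2\le\chi(\bar G)+n/s.\tag{9}$$

On $G(n,q)$ we can instead choose $K^1$ so that, for every $\xi$,
$$\|g_\xi\|_{K^1}^2\lesssim n/\sqrt s.\tag{10}$$
If $s<L^2$, this follows from (9). If $s\ge L^2$, apply Theorem 3(b) to the flat matrix $VV^\top$, where $V$ has one column $s^{-1/4}\mathbf 1_I$ for each block $I$. We have $g_\xi=V\alpha$ with $\|\alpha\|^2\le n/\sqrt s$, so (1) gives (10).

In each of the following cases, (8) gives $\epsilon^2\|g_\xi\|_{K^1}^2\lesssim B/c$, with an implied constant independent of $c$.

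- In part (b), use (9), $\chi(\bar G)\le B$ and $\epsilon^3m\le B$.
- In part (a) with $\epsilon^2\le BL/n$, use (9), $\chi(\bar G)\le C_\chi n/L$ and $\epsilon^3m\le B$.
- Otherwise, in part (a), we have $\epsilon^5\le B^2/(nm)$. Use (10) and $\epsilon^2n/\sqrt s\le\sqrt{\epsilon^5nm/c}\le B/\sqrt c$.

Take $K^0$ from Lemma 11 for $f_{\sigma_0}$, and put $K=(K^0+K^1)/2\in\mathcal K(G)$. Stack the two representations. By (8) and $\|g_\xi\|^2_{K^1}\lesssim n$,
$$\|f_{\sigma_\xi}\|_K^2\le2\|f_{\sigma_0}\|_{K^0}^2+2(t/n)^2\|g_\xi\|_{K^1}^2\le2\vartheta(G)+O(cB+1/n).$$
We have $\vartheta(G)\le\Gamma\sqrt n$ in part (a) and $\vartheta(G)\le\chi(\bar G)$ in part (b). So for small $c$ and large $C_0$, every $\sigma_\xi$ lies in $\Sigma(K,B)$.

**Indistinguishability.** We finish with Assouad's argument. Draw $\xi$ uniformly. Flipping one bit can change only the pairs with one node in its two blocks and the other node in the same window. These form a fixed set of $u\le4st$ pairs.

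By (8), $u\le24n^2/m$. Also $u\le4t^2\le N/4$ when $c$ is small. Since $m\le N/2$, the sample misses this set with probability
$$\prod_{j=0}^{u-1}\Big(1-\frac m{N-j}\Big)\ge\Big(1-\frac{4m}{3N}\Big)^u\ge e^{-3mu/N}\ge p_0,$$
for an absolute constant $p_0>0$.

On that event the bit remains uniform given everything the learner sees. Each node of the two blocks then has two equally likely ranks at distance $t$, so its expected displacement is at least $t/2$. Summing over the nodes in the windows gives
$$\mathbb E\sum_i|\hat\sigma(i)-\sigma_\xi(i)|\ge p_0nt/4.$$
By (2) and (8), $\mathbb E\,d(\sigma_\xi,\hat\sigma)\ge p_0t/(4n)\ge p_0c\,\epsilon/4$. ∎
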